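# Two Linear Programs Suffice for Multi-Objective Bipartite Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grandoni, Ravi and Singh gave approximation schemes for maximum-weight spanning trees, matroid bases and bipartite matchings subject to a fixed number $k$ of budgets, with non-negative weights and lengths. We give short proofs of their three theorems. Our main contribution concerns bipartite matching. After guessing the heaviest edges, we solve the natural linear program, cut its support into short paths, solve it again and round down. The analysis is one degree count, applied twice. The algorithm is deterministic and finds a $(1-\epsilon)$-approximate matching in time $n^{O(k/\epsilon^2)}$ without exceeding any budget. For feasible spanning tree and matroid basis instances, a single exchange argument gives weight at least the optimum, with each budget exceeded by a factor of at most $1+\epsilon$.

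## 1 Introduction

A common way to handle competing objectives is to optimize one of them and impose budgets on the others. We are given a family $\mathcal F$ of subsets of an $m$-element set $E$, weights $w:E\to\mathbb Q_+$, lengths $\ell^1,\dots,\ell^k:E\to\mathbb Q_+$, and budgets $L_1,\dots,L_k\in\mathbb Q_+$. Weights and lengths of sets are sums over their elements. The problem is

$$\mathrm{OPT}:=\max\{w(S): S\in\mathcal F,\ \ell^i(S)\le L_i \text{ for } 1\le i\le k\}.$$

Grandoni, Ravi and Singh [11] studied three cases.

1. In MULTI-OBJECTIVE SPANNING TREE, $\mathcal F$ consists of the spanning trees of an $n$-node graph.
2. In MULTI-OBJECTIVE MATROID BASIS, $\mathcal F$ consists of the bases of a matroid, given by an independence oracle.
3. In MULTI-OBJECTIVE BIPARTITE MATCHING, $\mathcal F$ consists of the matchings of an $n$-node bipartite graph.

Throughout, $k\ge1$ and $0<\epsilon\le1$ are fixed, and running times omit a factor polynomial in the encoding length of the input. For $x\in\mathbb R^E$ we write $w(x)=\sum_e w(e)x_e$, and define $\ell^i(x)$ likewise. An element $e$ is *fractional* if $0<x_e<1$.

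**Our Results.** We reprove all three theorems of [11]. The first two keep their original guarantees.

**Theorem 1.** *Given a feasible instance of* MULTI-OBJECTIVE SPANNING TREE, *one can deterministically find, in time $n^{O(k^2/\epsilon)}$, a spanning tree $T$ with $w(T)\ge\mathrm{OPT}$ and $\ell^i(T)\le(1+\epsilon)L_i$ for all $i$.*

**Theorem 2.** *Given a feasible instance of* MULTI-OBJECTIVE MATROID BASIS, *one can deterministically find, in time $m^{O(k^2/\epsilon)}$, a basis $B$ with $w(B)\ge\mathrm{OPT}$ and $\ell^i(B)\le(1+\epsilon)L_i$ for all $i$.*

Both are proved in Section 2. The matching theorem has by far the most involved proof in [11], and it is our main concern.

**Theorem 3.** *Given an instance of* MULTI-OBJECTIVE BIPARTITE MATCHING, *one can deterministically find, in time $n^{O(k/\epsilon^2)}$, a matching $M$ with $w(M)\ge(1-\epsilon)\mathrm{OPT}$ and $\ell^i(M)\le L_i$ for all $i$.*

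Theorem 3 is proved in Section 3, which is independent of Section 2. It implies the corresponding theorem of [11], where lengths up to $(1+\epsilon)L_i$ are allowed and the running time is $n^{O(k^2\sqrt{k\log k}/\epsilon^2)}$. Schemes that respect the budgets exactly are already known [7,12,13]. Our contribution is the proof.

**Our Techniques.** The matching algorithm of [11] guesses the edges that are large in any of the $k+1$ objectives. It then passes through four stages of solving and reducing a linear program, and ends with at most $k$ fractional paths. Each path offers two matchings, and a Chernoff bound shows that some combination of these nearly preserves every objective.

We observe that this last choice can be avoided. If each fractional path has boundedly many *edges*, all of these paths can be thrown away. Rounding down never increases a length, so the lengths need no guessing and no concentration bound. To make the paths short, we delete one edge in every $t=\lceil1/\epsilon\rceil$ along the support of a first solution, and then solve the linear program once more.

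One lemma controls both solutions. It gives a set of at most $2k$ nodes that contains every branching node of the fractional support and meets each of its components. For the first solution, deleting this set leaves only paths. For the second, its size bounds the number of paths thrown away. The only outside result used for Theorem 3 is that an optimal vertex solution of a linear program can be computed in polynomial time.

For bases we round up instead of down. A vertex solution has at most $2k$ fractional elements, so after guessing, its entire support nearly fits the budgets. Basis exchange gives this bound without uncrossing.

**Related Work.** For one budget, approximation schemes were given by Ravi and Goemans [16] for spanning trees and by Berger, Bonifaci, Grandoni and Schäfer [5] for matchings. Papadimitriou and Yannakakis [15] reduce the case of several budgets, with a small violation, to an exact version of the problem. For matchings this gave a randomized scheme. A preprint of Du [8] announces a deterministic algorithm for bipartite exact matching, which we do not use.

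Grandoni and Zenklusen [13] remove the budget violation of [11] for bipartite matchings, using that algorithm as a subroutine. Chekuri, Vondrák and Zenklusen [7] develop a dependent rounding method with a martingale analysis, and also obtain a deterministic scheme for matchings. Grandoni, Ravi, Singh and Zenklusen [12] write a vertex solution as a convex combination of $k+1$ matchings and merge these in pairs. Their merging step rests on a theorem of Stromquist and Woodall, derived from the ham sandwich theorem. The schemes of [7,12] also cover non-bipartite graphs, and that of [12] depends better on $\epsilon$ than ours. Our proof needs no concentration inequality, no decomposition into matchings, no merging and no topology.

The rounding in [12] loses $O(k^2)$ times the largest weight. According to [3], two manuscripts from 2026 improve this to $O(k)$, for bipartite matching and for matroid intersection. These are sharper rounding guarantees than ours. We know the manuscripts only through that report and have not compared their proofs with ours.

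The individual ingredients of our argument have precedents.

- The closest work is [11] itself, which already counts tight constraints, deletes branching nodes, cuts paths and re-solves. Our Lemma 2 condenses its counting arguments.
- Cutting alternating paths into short pieces also appears in [1,4,7].
- Deleting the cheapest residue class is the shifting technique, as in Baker [2].
- Guessing heavy items and rounding down a vertex solution is the method of Frieze and Clarke [9] for multidimensional knapsack.
- The bound in Lemma 1 is due to Grandoni and Zenklusen [13], who prove it by uncrossing. Our proof adapts the familiar argument that the edges of a base polytope are parallel to differences of unit vectors [10].

## 2 Multi-Objective Spanning Tree and Matroid Basis

Let $P$ be the convex hull of the incidence vectors of the bases. We use the relaxation

$$\text{(LP-MB)}\qquad \max\{w(x): x\in P,\ \ell^i(x)\le L_i \text{ for } 1\le i\le k\}.$$

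We need two standard facts.

- One can optimize a linear function over $P$ intersected with explicitly given rational linear constraints in polynomial time, obtaining an optimal vertex or detecting infeasibility. This follows from the greedy algorithm and the equivalence of optimization and separation [14].
- If $A,B$ are bases and $e\in A\setminus B$, then there is $f\in B\setminus A$ such that both $A-e+f$ and $B-f+e$ are bases [6].

**Lemma 1.** *A vertex solution $x$ of (LP-MB) has at most $2k$ fractional elements.*

*Proof.* Let $D$ be the set of vectors $d$ such that $x\pm\eta d\in P$ for some $\eta>0$. Since $P$ is convex, $D$ is a linear space. Its dimension is at most $k$. Otherwise some non-zero $d\in D$ would satisfy $\ell^i(d)=0$ for all $i$, and $x$ would not be a vertex.

Write $x$ as a convex combination of bases with positive coefficients, and let $e$ be fractional. One of these bases, $A$, contains $e$, and another, $B$, does not. Take $f$ as in the exchange property. Transferring a small coefficient from $A$ to $A-e+f$ moves $x$ in the direction $\chi_f-\chi_e$, where $\chi_e$ denotes a unit vector. Transferring it from $B$ to $B-f+e$ moves $x$ in the opposite direction. Hence $\chi_f-\chi_e\in D$.

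Choose one such vector for each fractional $e$. Some set of at most $k$ of these vectors spans all of them. The supports of the spanning vectors have at most $2k$ elements in total, and they must cover every fractional $e$. ∎

Call an element $e$ *long* if $\ell^i(e)>\epsilon L_i/(2k)$ for some $i$.

> **Algorithm for Multi-Objective Matroid Basis**
>
> For each set $H$ of at most $2k^2/\epsilon$ long elements:
>
> 1. In (LP-MB), fix $x_e=1$ on $H$ and $x_e=0$ on the other long elements. Compute an optimal vertex solution $x$, skipping $H$ if the program is infeasible.
> 2. Record a heaviest basis contained in the support of $x$.
>
> Output the heaviest recorded basis.

*Proof (Theorems 1 and 2).* Fixing variables to $0$ or $1$ selects a face of the feasible region of (LP-MB), so Lemma 1 applies to $x$. No fractional element is long. Thus the support of $x$, and hence every recorded basis, has $i$th length at most

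$$\ell^i(x)+2k\cdot\frac{\epsilon L_i}{2k}\le(1+\epsilon)L_i .$$

For each $i$, an optimal basis has at most $2k/\epsilon$ elements with $\ell^i(e)>\epsilon L_i/(2k)$. Its set of long elements is therefore one of the sets $H$ tried, and for that set $w(x)\ge\mathrm{OPT}$. Since $x$ is a convex combination of bases contained in its support, the recorded basis has weight at least $w(x)$.

There are $m^{O(k^2/\epsilon)}$ sets $H$, and each is processed in polynomial time. This proves Theorem 2. Theorem 1 is the case of a graphic matroid, where $m\le n^2$. ∎

## 3 Multi-Objective Bipartite Matching

Let $G=(V,E)$ be bipartite, and let $\delta(v)$ be the set of edges at node $v$. The relaxation is

$$\begin{array}{llll}
\text{(LP-BM)} & \text{maximize} & w(x) &\\
&\text{subject to} & \sum_{e\in\delta(v)}x_e\le 1, & v\in V,\\
&& \ell^i(x)\le L_i, & 1\le i\le k,\\
&& x_e\ge0, & e\in E.
\end{array}$$

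The following lemma is all we need to know about its vertex solutions.

**Lemma 2.** *Let $x$ be a vertex solution of (LP-BM), and let $F$ be the graph formed by its fractional edges and their endpoints. One can find in polynomial time a set $Z$ of at most $2k$ nodes that contains every node of degree at least $3$ in $F$ and meets every component of $F$.*

*Proof.* Write $|F|$ for the number of edges of $F$. Take the rows of the degree and budget constraints that are tight at $x$, and restrict them to the edges of $F$. These rows have rank $|F|$. Otherwise a small non-zero vector supported on $F$ and orthogonal to all of them could be both added to and subtracted from $x$ without losing feasibility.

Choose $|F|$ linearly independent rows. At most $k$ of them are budget rows, and the rest are the degree rows of a set $T$ of nodes. Hence $|F|\le|T|+k$.

A node of $T$ has a non-zero row, so it meets a fractional edge, and therefore meets no edge of value $1$. As its constraint is tight, its degree in $F$ is at least $2$.

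Let $Z$ consist of the nodes of $F$ that are outside $T$ or have degree at least $3$ in $F$. In $F$, the nodes of $T\setminus Z$, $T\cap Z$ and $Z\setminus T$ have degree at least $2$, $3$ and $1$, respectively. Summing degrees gives

$$2|T|+|Z|\le 2|F|\le 2|T|+2k,$$

so $|Z|\le2k$.

Finally, in any component of $F$, the degree rows of the nodes on one side of the bipartition have the same sum as those on the other side. These rows are dependent, so the component has a node outside $T$. That node is in $Z$. ∎

Set $t=\lceil1/\epsilon\rceil$ and $h=2kt^2$.

> **Algorithm for Multi-Objective Bipartite Matching**
>
> For each matching $H$ that has at most $h$ edges and respects the budgets, run the following steps on a copy of the instance.
>
> **Preprocessing**
>
> (a) Delete the endpoints of $H$ and all edges of weight greater than $\mu:=w(H)/h$. Lower each budget $L_i$ by $\ell^i(H)$.
>
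> **Cutting**
>
> (b) Compute an optimal vertex solution $x$ of (LP-BM). From its support, delete the nodes of the set $Z$ given by Lemma 2. What remains is a union of node-disjoint paths.
>
> (c) Number the edges consecutively along each path, and color them by their numbers modulo $t$. Among the $t$ color classes, delete one that minimizes $\sum w(e)x_e$. Call the remaining graph $G'$.
>
> **Rounding**
>
> (d) Compute an optimal vertex solution $y$ of (LP-BM) on $G'$, with the same budgets as in (b). Let $N=\{e:y_e=1\}$, and record $H\cup N$.
>
> Output the heaviest recorded set.

**Analysis.** We first verify the claim in Step (b). Edges of value $1$ are isolated edges of the support of $x$, and the other edges of the support form the graph $F$ of Lemma 2. Every node outside $Z$ has degree at most $2$ in $F$. A cycle avoiding $Z$ would thus be an entire component of $F$, but $Z$ meets every component. So only paths remain.

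**Lemma 3.** *The set $N$ is a matching that respects the lowered budgets, and*

$$w(N)\ge(1-1/t)\,w(x)-2kt\mu .$$

*Proof.* The incidence vector of $N$ is at most $y$ in each coordinate. As lengths are non-negative, it satisfies all constraints of (LP-BM). This proves the first assertion.

The edges at any one node contribute at most $\mu$ to $w(x)$, so deleting $Z$ loses at most $2k\mu$. Deleting the cheapest color class loses at most $w(x)/t$. The restriction of $x$ to $G'$ is feasible in Step (d), and hence

$$w(y)\ge(1-1/t)\,w(x)-2k\mu .$$

Any $t$ consecutive edges of a path carry all $t$ colors, so each component of $G'$ has at most $t-1$ edges. By Lemma 2, now applied to $y$, the fractional edges of $y$ form at most $2k$ components. There are therefore at most $2k(t-1)$ such edges, and

$$w(N)\ge w(y)-2k(t-1)\mu .$$

Combining the two inequalities proves the lemma. ∎

*Proof (Theorem 3).* By Step (a) and Lemma 3, every recorded set is a matching that respects the original budgets.

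Let $M^*$ be an optimal solution. Consider the run in which $H$ consists of the $h$ heaviest edges of $M^*$, or $H=M^*$ if $|M^*|<h$. Every edge of $M^*\setminus H$ has weight at most $w(H)/h=\mu$. Thus $M^*\setminus H$ survives Step (a) and respects the lowered budgets, which gives $w(x)\ge\mathrm{OPT}-w(H)$. Since $2kt\mu=w(H)/t$, Lemma 3 yields

$$w(H\cup N)\ \ge\ w(H)+\Big(1-\frac1t\Big)\big(\mathrm{OPT}-w(H)\big)-\frac{w(H)}t\ =\ \Big(1-\frac1t\Big)\mathrm{OPT}\ \ge\ (1-\epsilon)\mathrm{OPT}.$$

There are at most $(m+1)^h=n^{O(k/\epsilon^2)}$ choices of $H$. Each requires two linear programs and polynomial additional work. ∎
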